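# Near-Optimal Multi-Stage Regret Minimization in Quasi-Polynomial Time for Linear Programs with Fixed State Dimension and Bounded Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage worst-case regret minimization is known to reduce to robust optimization. This paper asks what remains of that reduction when the number of stages is arbitrary. We consider multi-stage linear programs with a fixed number of state variables, complete recourse, and bounded circuits, a condition met by totally unimodular matrices. Objective and right-hand side may both be uncertain, through a finite list of outcomes per stage or through a fixed number of parameters per stage in a box or budgeted set. For fixed $\epsilon$ and data of polynomial magnitude, we show that polylogarithmically many extra bits of state turn the regret problem into an approximately equivalent robust dynamic program. This yields, in quasi-polynomial time, a policy whose worst-case regret is at most $1+\epsilon$ times the minimum over all nonanticipative policies, plus an inverse-polynomial term. The result covers capacitated inventory control. We also show that computing the minimal regret within a small additive constant is PSPACE-hard with one state variable and a totally unimodular matrix. Without bounded circuits, approximating it within some constant factor is NP-hard with three state variables.

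## 1 Introduction

The criterion of Savage (1951) judges a decision by the largest amount that could have been gained had the future been known. For linear programs, minimizing this regret is strongly NP-hard even with one stage (Averbakh and Lebedev, 2005). Poursoltani and Delage (2022) nevertheless showed that two-stage problems can be handled with the tools of robust optimization. With right-hand side uncertainty, their idea is to append the hindsight decision to the uncertain vector and let the recourse depend on it.

Inventories, reservoirs and storage facilities are managed over many stages, and there this idea meets an obstacle. A policy that sees the hindsight decision can copy it. If the hindsight decision is instead revealed at the end, the uncertainty set couples all stages. A dynamic program must then remember the best profit with which *every* state could have been reached so far, so its state is a whole function. Discretizing that function takes exponential time. Approximating profits within a factor $1+\epsilon$ does not help, because regret can be a small difference between two large profits.

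This paper shows that a very short summary of the past is enough for a large class of problems. Our contributions are the following.

- For linear programs with fixed state dimension, complete recourse and bounded circuits, we construct a summary that is updated at each stage. It determines the regret of every trajectory within a factor $1-\epsilon$ and an additive error $\eta$. For fixed $\epsilon$, its length is polylogarithmic in the problem size, the magnitude of the data and $1/\eta$ (Proposition 2).
- When each stage has a finite list of outcomes or a fixed number of budgeted parameters, we obtain a policy with worst-case regret at most $(1+\epsilon)R^*+\eta$, where $R^*$ is the minimum over all policies. The running time is quasi-polynomial in the same quantities (Theorem 3). The result extends to network flows with hard constraints, relatively complete recourse and a fixed number of arcs between periods (Corollary 4). It also extends to relative regret, if its optimal value is bounded and the hindsight profit is bounded away from zero (Proposition 5).
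- We show that neither the factor $1+\epsilon$ nor the circuit condition can be removed, unless PSPACE or NP, respectively, has quasi-polynomial algorithms (Theorems 6 and 7). These lower bounds concern computing the optimal value.

Section 2 discusses earlier work and Section 3 presents the model. Sections 4 and 5 treat absolute and relative regret. Section 6 contains the lower bounds.

## 2 Literature Review

Most approximation results for regret concern a single stage. The best known is the factor 2 of the midpoint solution for combinatorial problems with interval costs (Kasperski and Zieliński, 2006), a guarantee that already fails with two stages (Goerigk et al., 2020). For adjustable linear programs, Bertsimas and Dunning (2020) and Poursoltani and Delage (2022) employ affine decision rules, which the latter prove exact in special cases. Poursoltani et al. (2024) study multi-stage regret over explicitly listed scenarios. In our model the scenario tree is exponentially large or infinite.

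In control theory, Goel and Hassibi (2023) reduce regret-optimal linear-quadratic control exactly to robust control of an augmented system. Their argument relies on the hindsight optimum being a quadratic form. Didier et al. (2022) incorporate constraints while optimizing over linear controllers. Polatov and Sabag (2026) treat finite-state systems against a benchmark with finite lookahead.

The function that records the best profit of reaching each state is the work function of online algorithms (Borodin and El-Yaniv, 1998). Günther et al. (2013) introduced schemes that approximate the best competitive ratio of certain scheduling problems, and Hunter et al. (2017) studied the complexity of regret in games on graphs. Single-item inventory control is well understood under other criteria. Affine policies minimize worst-case cost under interval demand (Bertsimas et al., 2010), and expected cost has a fully polynomial approximation scheme (Halman et al., 2009). We know of no earlier subexponential scheme with a relative guarantee on minimal regret, even for capacitated single-item inventory control.

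Our proof uses three known tools:

- conformal decomposition into circuits (Rockafellar, 1969; see Ekbatani et al., 2022, for bounded circuits);
- bases of maximum volume (see Awerbuch and Kleinberg, 2008);
- the merge-and-reduce method for data streams (Bentley and Saxe, 1980; Agarwal et al., 2004).

The new step is to round the hindsight solution's *deviation from the decision maker's own trajectory*, without bias, onto a small fixed set. Errors are then proportional to regret rather than to profit.

## 3 Multi-Stage Linear Regret Minimization Problems

At each stage $t=1,\dots,T$, the decision maker observes $\zeta_t$ and then selects a state $x_t\in\mathcal X_t$. Each $\mathcal X_t\subseteq\mathbb R^d$ is a box with integer endpoints, and $\mathcal X_0=\{x_0\}$. The stage profit is

$$h_t(x_{t-1},x_t,\zeta_t):=\max_{y_t\ge0}\ \{c_t(\zeta_t)^\top y_t \;:\; A_tx_{t-1}+B_ty_t+C_tx_t=\psi_t(\zeta_t)\},\tag{1}$$

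where $c_t$ and $\psi_t$ are affine and all data are rational. The dimension of $y_t$ is unrestricted. Note that $h_t$ is concave in $(x_{t-1},x_t)$.

For a trajectory $x$ and a scenario $\zeta$, the total profit, the hindsight profit and the regret are

$$h(x,\zeta):=\sum_{t=1}^Th_t(x_{t-1},x_t,\zeta_t),\qquad V(\zeta):=\max_{x'}h(x',\zeta),\qquad r(x,\zeta):=V(\zeta)-h(x,\zeta).$$

A policy $\pi$ chooses $x_t$ as an arbitrary function of $(\zeta_1,\dots,\zeta_t)$. The worst-case absolute regret minimization problem is

$$R^*:=\inf_\pi R(\pi),\qquad R(\pi):=\sup_{\zeta\in\mathcal U}r(\pi(\zeta),\zeta).$$

**Assumption 1.** *The uncertainty set $\mathcal U$ is either (a) a product $\mathcal U_1\times\dots\times\mathcal U_T$ of explicitly listed finite sets, or (b) the budgeted set $\{\zeta:\zeta_t\in[-1,1]^{n_\zeta},\ \sum_t\|\zeta_t\|_1\le\Gamma\}$.*

Interval uncertainty is case (b) with $\Gamma=n_\zeta T$.

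**Assumption 2.** *Each $h_t$ is finite on $\mathcal X_{t-1}\times\mathcal X_t$ for every possible $\zeta_t$ (complete recourse). A given integer $N\ge2$ bounds the input length, the total number of variables, the absolute values of the box endpoints, and $|h_t|$. In the sup norm, $h_t$ is $N$-Lipschitz in $(x_{t-1},x_t)$ and, in case (b), in $\zeta_t$.*

Let $\mathcal K$ be the space of vectors $z=(x_0,y_1,x_1,\dots,y_T,x_T)$ that satisfy $A_tx_{t-1}+B_ty_t+C_tx_t=0$ for all $t$. A *circuit* is a nonzero member of $\mathcal K$ whose support is minimal under inclusion.

**Assumption 3.** *Every circuit has a positive multiple whose $x$-components are integers of absolute value at most $\kappa$, where $\kappa$ is a positive integer.*

This holds with $\kappa=1$ when the matrix of the whole system is totally unimodular. Throughout, $d$, $\kappa$ and, in case (b), $n_\zeta$ are fixed, and constants in $O(\cdot)$ may depend on them.

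We use the following theorem of Rockafellar (1969). Every $z\in\mathcal K$ is a sum of circuits, no more numerous than the coordinates of $z$, each of which *conforms* to $z$. This means that each nonzero entry of the circuit has the same sign as the corresponding entry of $z$.

## 4 Robust Reformulation for Worst-case Absolute Regret Minimization Problems

### 4.1 A Short Summary of the Past

Fix $\epsilon\in(0,1/2]$ and $\eta\in(0,1)$, and let $L:=\log_2(N/\eta)$. By appending stages with no profit and no equations, which changes $N$ by a constant factor, we may assume that $T=2^J$. Set

$$\alpha:=\frac1{\lceil (J+1)/\epsilon\rceil},\qquad \tau:=\frac{\eta}{4N},$$

and let $\gamma$ be the largest integer power of two not exceeding $\eta/(2\kappa N^3)$.

Let $\mathcal P$ be the set of nonzero vectors in $\{-\kappa,\dots,\kappa\}^{2d}$, and let $\mathcal S$ be the set of powers of two in $[\gamma,2N]$. Define

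$$\mathcal G:=\Big\{\alpha\sum_{k=1}^{2d}a_ks_kp_k\;:\;a_k\in\mathbb Z,\ |a_k|\le 2|\mathcal P|/\alpha,\ s_k\in\mathcal S,\ p_k\in\mathcal P\Big\}.$$

Since $1/\alpha=O(L/\epsilon)$ and $|\mathcal S|=O(L)$, we have $|\mathcal G|=O(\epsilon^{-2d}L^{4d})$. A member of $\mathcal G$ will describe the offsets of a competing trajectory from ours at the two ends of a block of stages.

**Lemma 1.** *Let $\lambda_i\ge\gamma$ and $p_i\in\mathcal P\cup\{0\}$ be given for finitely many $i$. Suppose that $\Lambda_p:=\sum_{i:p_i=p}\lambda_i\le2N$ for each $p\in\mathcal P$. For every $w$ with $0\le w\le\lambda$, there is a finitely supported random vector $W$ with $\mathbb EW=w$ whose realizations all satisfy*

$$|W_i-w_i|\le\alpha\lambda_i\ \text{ for all } i,\qquad \sum_iW_ip_i\in\mathcal G.$$

*Proof.* If every $p_i$ is zero, take $W=w$. Otherwise, for each $p\in\mathcal P$ with $\Lambda_p>0$, choose $s_p\in\mathcal S$ with $s_p\le\Lambda_p<2s_p$. Among the vectors $s_pp$, choose a basis $\{s_bb:b\in\mathcal B\}$ of their span that has maximum volume. By Cramer's rule, each $s_pp$ has coordinates in $[-1,1]$ in this basis.

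The vector $\sum_iw_ip_i$ is a combination of the vectors $s_pp$ with coefficients in $[0,2]$. Hence it equals $\sum_{b\in\mathcal B}u_bs_bb$ with $|u_b|\le2|\mathcal P|$. Round each $u_b$ at random to an adjacent multiple of $\alpha$, so that the error $\xi_b$ has mean zero. The rounded value obeys the same bound because $1/\alpha$ is an integer.

Put $W_i:=w_i+\xi_bs_b\lambda_i/\Lambda_b$ if $p_i=b\in\mathcal B$, and $W_i:=w_i$ otherwise. Then $\mathbb EW=w$ and $|W_i-w_i|\le\alpha\lambda_i$. Moreover, $\sum_iW_ip_i=\sum_b(u_b+\xi_b)s_bb\in\mathcal G$. □

We can now describe the summary. A *table* is a function $v:\mathcal G\to\tau\mathbb Z\cup\{-\infty\}$. Its concave envelope is

$$\hat v(\delta):=\max\Big\{\sum_g\mu_gv(g)\;:\;\mu\ge0,\ \sum_g\mu_g=1,\ \sum_g\mu_g\,g=\delta\Big\},$$

where $g$ ranges over the points with finite entries, and an empty maximum is $-\infty$. We write $\lfloor\cdot\rfloor_\tau$ for rounding down to a multiple of $\tau$.

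A *block* is a set of stages $I=(s,t]$ with $t-s=2^j$ and $s$ a multiple of $2^j$. Given $x$ and $\zeta$, each block receives a table, indexed by $(a,b)\in\mathcal G$ with $a,b\in\mathbb R^d$. For a single stage,

$$v_{(t-1,t]}(a,b):=\big\lfloor h_t(x_{t-1}+a,x_t+b,\zeta_t)-h_t(x_{t-1},x_t,\zeta_t)\big\rfloor_\tau,\tag{2}$$

with value $-\infty$ if a shifted state leaves its box. For a block $I$ with first half $I'$ and second half $I''$,

$$v_I(a,b):=\Big\lfloor\max_{u\in\mathbb R^d}\ \hat v_{I'}(a,u)+\hat v_{I''}(u,b)\Big\rfloor_\tau.\tag{3}$$

Every entry is obtained by linear programming.

The summary $S_t$ consists of the tables of the maximal blocks contained in $(0,t]$. To obtain it from $S_{t-1}$, append table (2), then merge the last two tables by (3) for as long as their blocks have equal length. This update uses only $(t,S_{t-1},x_{t-1},x_t,\zeta_t)$. The final estimate of regret is

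$$\tilde r(S_T):=\max_{g\in\mathcal G}v_{(0,T]}(g).$$

**Proposition 2.** *Under Assumptions 2 and 3, each $S_t$ occupies $O(\epsilon^{-2d}L^{4d+2})$ bits. For every trajectory $x$ and every scenario $\zeta$,*

$$\max\{0,\ (1-\epsilon)\,r(x,\zeta)-\eta\}\ \le\ \tilde r(S_T)\ \le\ r(x,\zeta).\tag{4}$$

*Proof.* **Size.** By induction, a finite entry for a block of length $k$ has absolute value at most $2Nk+(2k-1)\tau$. It therefore takes $O(L)$ bits. There are at most $J+1=O(L)$ tables, each with $|\mathcal G|$ entries.

**Upper bound.** For $I=(s,t]$, consider the trajectories on $I$ that start at $x_s+a$, end at $x_t+b$ and stay in the boxes. Let $G_I(a,b)$ be their largest profit on $I$, minus the profit of $x$ on $I$. This function is concave, and

$$G_I(a,b)=\max_u\ G_{I'}(a,u)+G_{I''}(u,b).$$

By concavity, $v_I\le G_I$ on $\mathcal G$ implies $\hat v_I\le G_I$ everywhere. Induction using (2) and (3) gives both inequalities for every block. Thus $\tilde r\le r$. A similar induction gives $v_I(0)\ge0$, so $\tilde r\ge0$.

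**Decomposition of the regret.** Complete $x$ to a vector $z$ using optimal solutions of (1), and let $z^*$ be an optimal hindsight solution. Then $z^*-z\in\mathcal K$. Write

$$z^*-z=\sum_i\lambda_i z^i,\qquad\lambda_i>0,$$

with at most $N$ conforming circuits $z^i$, scaled as in Assumption 3.

Whenever $0\le w\le\lambda$, each coordinate of $z(w):=z+\sum_iw_iz^i$ lies between the corresponding coordinates of $z$ and $z^*$. Hence $z(w)$ satisfies all equations, sign constraints and box constraints. Let $\ell_I(w)$ be the increase in $\sum_{t\in I}c_t(\zeta_t)^\top y_t$ from $z$ to $z(w)$. It is linear in $w$ and additive over blocks, and $\ell_{(0,T]}(\lambda)=r$.

Adding to $z$ only the terms with $\lambda_i<\gamma$ gives a feasible solution whose states move by at most $N\kappa\gamma$. By Assumption 2, its profit exceeds $h(x,\zeta)$ by at most $TN^2\kappa\gamma\le\eta/2$. We discard these terms and keep the same notation for the others. Now every $\lambda_i\ge\gamma$, and

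$$\ell_{(0,T]}(\lambda)\ge r-\eta/2.\tag{5}$$

For $I=(s,t]$, let $p_i^I$ consist of the $x_s$- and $x_t$-components of $z^i$, and put $\partial_Iw:=\sum_iw_ip^I_i$. Each $p\in\mathcal P$ has a coordinate of absolute value at least one. No cancellation occurs in that coordinate, and the boxes have width at most $2N$. Therefore $\sum_{i:p_i^I=p}\lambda_i\le2N$, and Lemma 1 applies to every block.

**Lower bound.** For $j=0,\dots,J+1$, define

$$Q_j:=\{w\;:\;|w_i-(1-\epsilon)\lambda_i|\le(J+1-j)\,\alpha\lambda_i\ \text{ for all }i\}.$$

Since $(J+1)\alpha\le\epsilon\le1/2$, all these sets lie in $[0,\lambda]$. We claim that, for every block $I$ of length $2^j$,

$$\hat v_I(\partial_Iw)\ \ge\ \ell_I(w)-(2^{j+1}-1)\tau\qquad\text{for all }w\in Q_{j+1}.\tag{6}$$

Given such a $w$, take $W$ from Lemma 1. Every realization satisfies $W\in Q_j$ and $\partial_IW\in\mathcal G$.

If $j=0$, feasibility of $z(W)$ and (2) give $v_I(\partial_IW)\ge\ell_I(W)-\tau$. If $j\ge1$, choose $u$ in (3) to be the state offset of $z(W)$ from $z$ at the midpoint of $I$. Since $W\in Q_j$, the induction hypothesis applies to both halves and gives

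$$v_I(\partial_IW)\ \ge\ \hat v_{I'}(\partial_{I'}W)+\hat v_{I''}(\partial_{I''}W)-\tau\ \ge\ \ell_I(W)-(2^{j+1}-1)\tau.$$

In either case, the distribution of $\partial_IW$ is feasible in the definition of $\hat v_I(\partial_Iw)$. Taking expectations proves (6).

Finally, apply (6) with $I=(0,T]$ and $w=(1-\epsilon)\lambda$. An envelope never exceeds the largest entry of its table, so (5) yields

$$\tilde r\ \ge\ (1-\epsilon)(r-\eta/2)-2T\tau\ \ge\ (1-\epsilon)r-\eta.\qquad\square$$

Although the tables are compressed $2T-1$ times, the factor $1-\epsilon$ is lost only once. Shrinking the deviation leaves room to perturb the weight of each circuit, and the perturbations cost nothing on average because profit is linear in the weights.

### 4.2 The Approximation Scheme

Proposition 2 replaces regret, which depends on the whole history, by a function of an augmented terminal state. Minimizing its worst-case value is an ordinary robust dynamic program.

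**Theorem 3.** *Suppose that Assumptions 1, 2 and 3 hold, with $d$, $\kappa$ and, in case (b), $n_\zeta$ fixed. Given $\epsilon,\eta\in(0,1)$, a deterministic algorithm computes a policy $\pi$ and a number $\bar R$ such that*

$$R(\pi)\ \le\ \bar R\ \le\ (1+\epsilon)R^*+\eta.\tag{7}$$

*With $L=\log_2(N/\eta)$, it runs in time $\exp\big(O(\epsilon^{-2d}L^{4d+2})\big)$. The policy carries $O(\epsilon^{-2d}L^{4d+2})$ bits from one stage to the next.*

*Proof.* Build the summary with accuracies $\epsilon':=\epsilon/2$ and $\eta':=\eta/8$, and let $\Delta:=1/\lceil2N^2/\eta'\rceil$. To *round* a state, or a scenario in case (b), move each coordinate toward zero to a multiple of $\Delta$. Scenarios in case (a) are left unchanged.

Rounding can be done stage by stage and preserves membership in $\mathcal X_t$ and in $\mathcal U$. Rounding a trajectory changes $h$ by at most $TN\Delta\le\eta'/2$. Rounding a scenario changes each of $h$ and $V$ by at most $\eta'/2$, and hence $r$ by at most $\eta'$.

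Consider the finite problem in which states and scenarios are rounded and the loss is $\tilde r(S_T)$. Its augmented state $\omega_t$ consists of $x_t$, $S_t$ and, in case (b), the budget used so far. This state is determined by $(t,\omega_{t-1},\zeta_t,x_t)$. We solve

$$\Phi_T(\omega_T)=\tilde r(S_T),\qquad \Phi_{t-1}(\omega_{t-1})=\max_{\zeta_t}\ \min_{x_t}\ \Phi_t(\omega_t),\tag{8}$$

where $\zeta_t$ respects the remaining budget. By backward induction, $\tilde R:=\Phi_0(\omega_0)$ is the least worst-case loss of any history-dependent policy in the finite problem, and the minimizers in (8) attain it.

There are $\exp(O(\epsilon^{-2d}L^{4d+2}))$ reachable states. Each has $\exp(O(L))$ transitions, which are computed by linear programming. This gives the bounds on time and memory.

Take any policy for the original problem, restrict it to rounded scenarios, and round its states. The upper bound in (4) then shows that $\tilde R\le R^*+\eta'$.

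Conversely, let $\pi$ round each observation and follow the minimizers in (8). The lower bound in (4) gives

$$R(\pi)\ \le\ \bar R:=\frac{\tilde R+\eta'}{1-\epsilon'}+\eta'\ \le\ (1+\epsilon)(R^*+2\eta')+\eta'\ \le\ (1+\epsilon)R^*+\eta.\qquad\square$$

The additive term disappears for integer problems. Suppose that the outcomes are listed, the matrix is totally unimodular, every $c_t(\zeta_t)$ and $\psi_t(\zeta_t)$ is integral, and policies must choose integer states. Every regret is then an integer and no rounding of states is needed. Taking $\eta=\epsilon$ gives a factor $1+2\epsilon$ relative to the best integer policy.

### 4.3 The Case of Network Flows and Inventory Control

For networks, hard constraints can be kept. In a *dynamic network*, each period has its own nodes and arcs. Arcs may also meet an outside node, which has no balance constraint. At most $d$ *linking arcs* lead from period $t$ to period $t+1$, and their flows form $x_t$. All arcs have finite integer lower and upper bounds, possibly negative. The supplies and the unit profits on non-linking arcs of period $t$ are affine in $\zeta_t$.

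**Corollary 4.** *Consider a dynamic network that satisfies Assumption 1, with $d$ and, in case (b), $n_\zeta$ fixed. Let $N$ bound the input length and the absolute values of the data. Suppose that period $t$ has a feasible flow for every $x_{t-1}$ within its bounds and every possible $\zeta_t$ (relatively complete recourse). Then a policy that respects all constraints and satisfies (7) can be computed within the time bound of Theorem 3.*

*Proof.* Choose $K=N^{O(1)}$ at least as large as the sum of the absolute unit profits of all arcs, in every scenario. Drop the balance constraints and charge $K$ per unit of absolute imbalance. The resulting problem has the form (1). Its matrix comes from an incidence matrix by adding signed unit rows and columns, so it is totally unimodular. Assumption 2 holds with $N^{O(1)}$ in place of $N$.

It suffices to repair any flow of the penalized problem, period by period, into a feasible flow of no smaller profit. The two problems then have the same $V$ and $R^*$, and we can repair the output of Theorem 3.

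Let $e_t$ be the total absolute imbalance of the planned flow in period $t$, and put $E_t:=e_1+\dots+e_t$. Suppose inductively that the repaired linking flows satisfy $\|\bar x_{t-1}-x_{t-1}\|_1\le E_{t-1}$. With inflow $\bar x_{t-1}$, the planned flow of period $t$ has imbalance at most $E_t$.

Regard the outgoing linking arcs as ending at the outside node. Take any feasible flow for the period, and decompose its difference from the planned flow into conforming simple paths and cycles. Adding only the paths to the planned flow makes it feasible.

A path of weight $\lambda$ with one end at the outside node removes $\lambda$ units of imbalance and uses at most one linking arc. Any other path removes $2\lambda$ units and uses at most two. Thus $\|\bar x_t-x_t\|_1\le E_t$, and no arc flow changes by more than $E_t$. The total loss of profit is at most $KE_T$, which is the penalty saved. □

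Single-item inventory control with order capacities, backlogging, time-varying linear costs and interval or budgeted demand is such a network with $d=1$. Each period has two nodes, joined by a holding arc and a backlog arc. Demand is withdrawn at the first node, and the order for the next period enters at the second. Bounds on stock that grow sufficiently fast, linearly in $t$, exclude no feasible plan and give relatively complete recourse. The running time is $\exp(O(\epsilon^{-2}L^6))$.

## 5 Robust Reformulation for Worst-case Relative Regret Minimization Problems

Define the relative regret as $\rho(x,\zeta):=r(x,\zeta)/|V(\zeta)|$, which covers both profit and cost problems. Let $\rho^*$ be the infimum over policies of its worst-case value.

**Proposition 5.** *Fix a constant $C$. In the setting of Theorem 3 or Corollary 4, suppose that $|V(\zeta)|\ge1$ on $\mathcal U$ and that $\rho^*\le C$. A policy with worst-case relative regret at most $(1+\epsilon)\rho^*+\eta$ can then be computed within the same time bound.*

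*Proof.* The repair in Corollary 4 preserves $V$ and does not lower profit, so it suffices to treat the setting of Theorem 3. We use its construction with small accuracies $\epsilon',\eta'$. Constants below may depend on $C$.

Add to the state the running sum $P$ of stage profits, each rounded down to a multiple of $\tau$. This takes $O(L)$ bits. Use the terminal loss

$$\tilde\rho:=\tilde r/\tilde V,\qquad\tilde V:=\max\{1,|P+\tilde r|\}.$$

By (4), $|P+\tilde r-V|\le\epsilon'r+2\eta'$. Since $|V|\ge1$, it follows that $\big|\tilde V-|V|\big|\le(\epsilon'\rho+2\eta')|V|$. Using (4) again,

$$(1-\epsilon'\rho-2\eta')\,\tilde\rho\le\rho,\qquad (1-\epsilon')\rho-\eta'\le(1+\epsilon'\rho+2\eta')\,\tilde\rho.\tag{9}$$

Some policy of the finite problem has $\rho\le\rho^*+2\eta'$ in every rounded scenario. The first inequality in (9) therefore bounds the value of the dynamic program by $\tilde R\le(1+O(\epsilon'))\rho^*+O(\eta')$. By the second, its optimal policy satisfies

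$$\rho\le\frac{(1+2\eta')\tilde R+\eta'}{1-\epsilon'-\epsilon'\tilde R}\le(1+O(\epsilon'))\rho^*+O(\eta')$$

in every rounded scenario.

Finally, if $\hat\zeta$ is the rounding of $\zeta$, then $\rho(x,\zeta)\le(1+\eta')\rho(x,\hat\zeta)+\eta'$. It remains to take $\epsilon'$ and $\eta'$ as small constant multiples of $\epsilon$ and $\eta$. □

## 6 Limits of Robust Reformulations

Under Assumptions 1 and 2 with fixed dimensions, the best worst-case *profit* can be computed within $\eta$ in time polynomial in $N/\eta$. One simply uses the grid of Theorem 3 without any summary. We now show that regret behaves differently.

Both reductions start from a formula $\varphi$ in disjunctive normal form, with terms $j=1,\dots,m$ and variables $\sigma_1,\dots,\sigma_k\in\{\pm1\}$. The variables are set in order. Each is either *existential*, chosen by a player who wants to satisfy $\varphi$, or *random*, set by a fair coin. Let $\operatorname{val}(\varphi)$ be the largest achievable probability of satisfaction.

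Put $e_{jt}(\sigma_t):=1$ if $\sigma_t$ contradicts term $j$, and $e_{jt}(\sigma_t):=0$ otherwise. The truth value of the formula is

$$\varphi(\sigma)=\max\Big\{0,\ \max_j\Big(1-\sum_te_{jt}(\sigma_t)\Big)\Big\}.\tag{10}$$

We use two known facts.

- **(F1)** For some constants $c>s$, it is PSPACE-hard to distinguish $\operatorname{val}(\varphi)\ge c$ from $\operatorname{val}(\varphi)\le s$ (Condon et al., 1997).
- **(F2)** It is NP-hard to distinguish $\operatorname{val}(\varphi)=1$ from $\operatorname{val}(\varphi)\le1/n$, for formulas of size $n^{O(1)}$ whose existential variables precede $O(\log n)$ random variables. This is the PCP theorem with randomness-efficient error reduction (Arora et al., 1998; see also Zuckerman, 1996).

These results are usually stated for verifiers that use $O(\log n)$ coins and at most $O(\log n)$ queries. Listing the accepting combinations of coins and answers gives the formula $\varphi$.

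In this section, $x_0$ is a decision made in a preliminary stage with no profit or uncertainty. Stage $t\le k$ reveals $\sigma_t$, and one final stage follows.

### 6.1 The Case of One State Variable

**Theorem 6.** *For some constant $\nu>0$, computing $R^*$ within additive error $\nu$ is PSPACE-hard. This holds under Assumptions 1(a) and 2, with $d=1$, a totally unimodular matrix, uncertainty in the objective only, and $N$ polynomial in the input length.*

*Proof.* Take $\varphi$ from (F1) and a positive rational $\nu\le(c-s)/4$. Set

$$M:=2k+m+4,\qquad H:=2kM,\qquad B:=HM,\qquad a_{jt}:=j+4+2t,$$

for $0\le j\le m$ and $0\le t\le k$. States lie in $[-1,M]$.

**Construction.** Stage $t\le k$ has cost

$$F_t(x_{t-1},\sigma_t)+H\,(x_t-x_{t-1}-2)^+.$$

The function $F_t(\cdot,\sigma_t)$ is piecewise linear with integer breakpoints. On $[-1,1]$ it equals $-\sigma_tx$ if variable $t$ is random, and $0$ otherwise. At an integer $x\ge2$ it equals $x^2$, plus $e_{jt}(\sigma_t)$ if $x=a_{j,t-1}$ for some $j\ge1$.

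Its slope is at most $1$ on $[-1,1]$, lies in $[3,5]$ on $[1,2]$, equals $5$ on $[2,3]$, and lies in $[2i,2i+2]$ on $[i,i+1]$ for $i\ge3$. It is therefore convex.

The final stage reveals either an index $j\in\{0,\dots,m\}$ or a *penalty outcome*. Index $j$ pays $s_j\min\{x_k,a_{jk}\}$, where

$$s_j:=\frac{B+\mathbf 1\{j\ge1\}+\sum_{t=1}^ka_{j,t-1}^2}{a_{jk}}\ \ge\ H.$$

The penalty outcome costs $(B+k+1)\,x_k^+/\xi$, where $\xi:=\nu/\max_js_j$.

These functions can be written in the form (1) using rows $y=1$, $y=x+1$, $y^+-y^-=x-i$ and $y^+-y^-=x_t-x_{t-1}-2$. Only the objective depends on the outcome. Each $y$-variable occurs in one row, and each row has at most one $+1$ and one $-1$ in the state columns. The matrix is thus totally unimodular, and all numbers are polynomially bounded.

**Hindsight profit.** We claim that the trajectory $x_t=a_{jt}$ is optimal in scenario $(\sigma,j)$. Let $p_t\in[0,2M]$ be a subgradient of $F_t(\cdot,\sigma_t)$ at $a_{j,t-1}$, and put $P_t:=p_1+\dots+p_t\in[0,H]$. Shifting the trajectory by $\delta$ increases its cost by at least

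$$\sum_{t=1}^k\big[p_t\delta_{t-1}+P_t(\delta_t-\delta_{t-1})\big]=P_k\delta_k.$$

It increases the final payment by $s_j\min\{\delta_k,0\}\le P_k\delta_k$, which proves the claim. Hence $V(\sigma,0)=B$, and $V(\sigma,j)=B+1-\sum_te_{jt}(\sigma_t)$ for $j\ge1$. By (10),

$$\max_jV(\sigma,j)=B+\varphi(\sigma).\tag{11}$$

Under the penalty outcome, $0\le V\le k$, because $F_t\ge-1$ and the zero trajectory earns zero.

**Upper bound on $R^*$.** Let $f(\sigma_1,\dots,\sigma_t)$ be the value of the formula game after these variables are set. If variable $t$ is random, choose

$$x_{t-1}:=\tfrac12\big[f(\sigma_1,\dots,\sigma_{t-1},1)-f(\sigma_1,\dots,\sigma_{t-1},-1)\big].$$

Otherwise choose $x_{t-1}:=0$, and also set $x_k:=0$. No movement cost is incurred. At a random stage the profit equals the increment of $f$. At an existential stage the profit is zero and the increment is nonpositive.

The total profit is therefore at least $\varphi(\sigma)-\operatorname{val}(\varphi)$. By (11), the regret is at most $B+\operatorname{val}(\varphi)$ under any index. Under the penalty outcome it is at most $k+1\le B$.

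**Lower bound on $R^*$.** Fix any policy. Set the existential variables by an optimal strategy for the formula game, and the random variables by fair coins. Each of the first $k$ stages then has nonnegative expected cost. Some realization $\sigma$ therefore has accumulated cost $D$ with $D+\varphi(\sigma)\ge\operatorname{val}(\varphi)$.

If $x_k\le\xi$, reveal the maximizing index in (11). The final payment is at most $\nu$, so the regret is at least $B+\operatorname{val}(\varphi)-\nu$. If $x_k>\xi$, the penalty outcome gives regret at least $B+1$.

We conclude that $B+\operatorname{val}(\varphi)-\nu\le R^*\le B+\operatorname{val}(\varphi)$. An estimate of $R^*$ within $\nu$ thus decides (F1). □

Since $R^*\le2N^2$, guarantee (7) with $\epsilon=\nu/(4N^2)$ and $\eta=\nu/2$ provides such an estimate. The running time in Theorem 3 therefore cannot also be quasi-polynomial in $1/\epsilon$, unless all of PSPACE can be decided in quasi-polynomial time.

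### 6.2 The Case of Unbounded Circuits

**Theorem 7.** *For some constant $\epsilon_0>0$, approximating $R^*$ within a factor $1+\epsilon_0$ is NP-hard when Assumption 3 is dropped. This holds under Assumptions 1(a) and 2, with $d=3$, $R^*\ge1$, and $N$ polynomial in the input length.*

*Proof.* Take $\varphi$ from (F2), with $k_0$ random variables, where $1\le k_0=O(\log n)$. List every term twice, and let $m$ be the resulting number of terms. Put $\theta:=\lfloor\ln n\rfloor$ and $K:=2km^2$. The state is $(a,b,u)\in[0,1]\times[0,m]\times[-1,1]$.

**Construction.** The linear interpolation of $j\mapsto j^2+e_{jt}(\sigma_t)$ on $\{1,\dots,m\}$ is convex. Write it as $\max_i(\alpha_i+\beta_ij)$, and define

$$F_t(a,b,\sigma_t):=\max_i(\alpha_ia+\beta_ib).$$

This function is $2m^2$-Lipschitz in the $\ell_1$ norm, and $F_t(a,ja,\sigma_t)=a\,(j^2+e_{jt}(\sigma_t))$. Stage $t\le k$ earns

$$\mathbf 1\{t\text{ random}\}\,\sigma_tu_{t-1}-\theta\Big[F_t(a_{t-1},b_{t-1},\sigma_t)+K|a_t-a_{t-1}|+K|b_t-b_{t-1}|\Big].$$

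The final stage reveals a term $j$ and pays $\theta\big[(kj^2+1)a_k-(K+2)|b_k-ja_k|\big]$. Introducing epigraph variables for every outcome puts this in the form (1), with polynomially bounded data and an uncertain objective.

Replacing each $(a_{t-1},b_{t-1})$ by $(a_k,ja_k)$ changes $\sum_tF_t$ by at most $K$ times the sum of the total movement and $|b_k-ja_k|$. The profit earned through $(a,b)$ is therefore at most

$$\theta\Big[a_k\Big(1-\sum_te_{jt}(\sigma_t)\Big)-2|b_k-ja_k|\Big],\tag{12}$$

with equality for constant trajectories satisfying $b=ja$. Consequently,

$$V(\sigma,j)=k_0+\theta\cdot\mathbf 1\{\sigma\text{ satisfies term }j\}.$$

**Lower bound.** Against any policy, nature can set each random variable so that $\sigma_tu_{t-1}\le0$. For the two copies $j\ne j'$ of a term, $|b_k-ja_k|+|b_k-j'a_k|\ge a_k$. Hence (12) is nonpositive for one of them, and revealing that copy leaves the policy with no positive profit. This shows that $R^*\ge k_0\ge1$.

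If $\operatorname{val}(\varphi)=1$, nature can also set the existential variables so that some term is satisfied whatever follows. Revealing the appropriate copy of that term gives $R^*\ge k_0+\theta$.

**Upper bound.** Suppose that $\operatorname{val}(\varphi)\le1/n$. Keep $a=b=0$ and bet proportionally, as in Kelly (1956). Once the existential variables are known, let

$$P_t:=1/n+\Pr[\varphi=1\mid\sigma_1,\dots,\sigma_t],$$

where the probability is over fair coins. This is a positive martingale that starts at no more than $2/n$. We can thus choose $u_{t-1}\in[-1,1]$, as a function of the past, such that $P_t=P_{t-1}(1+\sigma_tu_{t-1})$ for both values of $\sigma_t$.

Since $q\ge\ln(1+q)$, the total profit in every scenario is at least

$$\ln\frac{\varphi(\sigma)+1/n}{2/n}\ \ge\ \theta\,\varphi(\sigma)-1.$$

Hence $R^*\le k_0+1$. Because $k_0=O(\log n)$, the ratio $(k_0+\theta)/(k_0+1)$ exceeds a constant greater than one for all large $n$. □

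Thus a fixed state dimension alone, which suffices for the robust problem, does not give Theorem 3 unless NP has quasi-polynomial algorithms. The exponents in Theorem 3 are large, and we make no claim about practical running times. It remains open whether polynomial time is achievable for fixed $\epsilon$, and whether Theorem 6 holds for inventory control with interval demand alone.
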